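# The Price of Amplification: Exact Minimax Error of M-I Divergence Estimation for Every Alphabet Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** She, Liu and Fan gave an estimator of the message identification (M-I) divergence whose mean squared error (MSE) is $O(\Gamma^{-1})$ in the sample size $\Gamma$, for a fixed pair of distributions on a fixed alphabet. We determine the minimax MSE up to a factor $1+o(1)$ under a bounded likelihood ratio, for every growth rate of the alphabet size $k$. When $k=o(\Gamma\log\Gamma)$, it is the worst case of the efficient variance plus a squared bias of order $(k/(\Gamma\log k))^2$. The bias constant is the error of a best band-limited approximation on a planar sector, and an ensemble estimator attains it. For larger alphabets we find the positive limit of the MSE. The same theorems hold for all smooth $f$-divergences, including $\chi^2$.

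**Index Terms:** M-I Divergence, Divergence Estimation, Large Alphabet, Minimax Risk, Sharp Constant

## I. Introduction

In many large data sets, such as text or network logs, the number of possible symbols is comparable to the number of observations. A divergence used for clustering or outlier detection must then be estimated although most symbols are seen only a few times. An error bound whose constant depends on the alphabet in an unspecified way gives no guidance here. This paper finds the smallest achievable error, including its leading constant. We first recall what is known.

### A. Divergence Estimators

a). *Fixed alphabets.* She, Liu and Fan [1] introduced M-I divergence. Their main result is an estimator with MSE $O(\Gamma^{-1})$, based on weighted ensembles of the kind used in [2]. They do not track the alphabet size and give no lower bound.

b). *One distribution on a large alphabet.* Entropy can be estimated from order $k/\log k$ samples [3]. Its minimax MSE was found within constant factors by polynomial approximation [4], [5]. See [6] for recent work on Rényi entropy.

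c). *Two distributions on a large alphabet.* The closest results are those of Han, Jiao and Weissman [7], for the K-L, Hellinger and $\chi^2$ divergences, and of Bu, Zou, Liang and Veeravalli [8], for K-L divergence. Under growth conditions on the parameters, they determine the minimax MSE within unspecified constant factors. For K-L and $\chi^2$ they bound the likelihood ratio, as we do.

d). *Exact constants.* Cai and Low [9] expressed the minimax error for the $\ell_1$ norm of bounded Gaussian means through Bernstein's constant. We know of no published exact constant for a divergence on a growing alphabet.

We borrow the duality between approximation and pairs of priors from [5], [9], [10]; see also [11]. The description of Bernstein-type constants by entire functions is classical [12].

### B. Message Identification Divergence and Its Minimax Error

**Definition 1** ([1])**.** For $\varpi>0$ and distributions $P,Q$ on $\{1,\dots,k\}$,
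$$D_\varpi(P\|Q)=\log\sum_i p_ie^{\varpi p_i/q_i}-\varpi .$$
Symbols with $p_i=q_i=0$ are omitted from such sums.

We observe independent i.i.d. samples $X_1,\dots,X_\Gamma\sim P$ and $Y_1,\dots,Y_M\sim Q$. Limits are taken as $\Gamma\to\infty$, with $M/\Gamma\to\mu\in(0,\infty)$ and $k=k(\Gamma)\ge2$. Fix $0\le r<1<R<\infty$, and let
$$\mathcal M_k=\{(P,Q): rq_i\le p_i\le Rq_i\ \text{for all } i\}.$$
Without an upper bound $R$ the minimax error is infinite. Indeed, for $p_1=1/2$ and $q_1\to0$, halving $q_1$ is undetectable but changes $D_\varpi$ without bound.

We treat the general functional
$$D=\Psi(F),\qquad F=\sum_i q_if(p_i/q_i).$$
Here $f\in C^\infty[r,R]$ is not affine, and $\Psi$ is $C^2$ with $\Psi'>0$ near the range of $F$. **M-I divergence is the case $r=0$, $f(z)=ze^{\varpi z}$, $\Psi(F)=\log F-\varpi$.** The $\chi^2$ divergence is also covered. When $r>0$, so are the K-L, Hellinger and Rényi divergences.

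With $Z(i)=p_i/q_i$, put
$$V=\operatorname{Var}_P[f'(Z)]+\mu^{-1}\operatorname{Var}_Q[f(Z)-Zf'(Z)],$$
$$\delta=\frac{k}{\Gamma\log k},\qquad \rho^2=\delta^2+\frac1\Gamma,\qquad \mathrm{MSE}^*=\inf_{\hat D}\sup_{\mathcal M_k}\mathbb E(\hat D-D)^2 .$$
For M-I divergence and $\delta\to0$, our main result (Theorem 2) reads
$$\mathrm{MSE}^*=(1+o(1))\sup_{\mathcal M_k}\frac{\kappa^2\delta^2+V/\Gamma}{F^2},$$
with $\kappa$ given in Definition 2. Theorem 3 treats the larger alphabets.

Constants $C$ may depend on $f,\Psi,r,R,\mu$ and on objects declared fixed, but not on $k$ or $\Gamma$.

### C. Organization

Section II studies the constant $\kappa$. Section III constructs the estimator and states the minimax theorems. Section IV draws the consequences for M-I divergence, and Section V concludes. The theorems are proved in the appendices.

## II. The Properties of the Approximation Constant

On the cone $\mathcal C=\{(a,b)\in[0,\infty)^2: rb\le\mu a\le Rb\}$, define
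$$\phi(a,b)=\mu^{-1}b\,f(\mu a/b),\qquad \phi(0,0)=0 .$$
Then $F=n^{-1}\sum_i\phi(np_i,\mu nq_i)$ for every $n>0$.

We can write $\phi(a,b)=(a+b)\psi(a/(a+b))$, where $\psi$ is smooth on $[t_0,t_1]$, with $t_0=r/(r+\mu)$ and $t_1=R/(R+\mu)$. Fix a smooth extension of $\psi$ to $[0,1]$. This extends $\phi$ to the quadrant. For $x=(u,v)\in\mathbb R^2$, set
$$\Phi(x)=\phi(u^2,v^2),\qquad S=\{x:(u^2,v^2)\in\mathcal C\}.$$
The function $\Phi$ is homogeneous of degree two and smooth away from the origin. Hence its gradient is Lipschitz.

Let $\mathcal K$ be the convex cone of finite sums of vectors $(u^2,v^2,\Phi(x))$, $x\in S$. It has a compact base and is therefore closed. The range of $F$ over all alphabets is the compact interval $I=\{y:(1,\mu,y)\in\mathcal K\}$.

Let $\mathcal B_\sigma$ be the space of real continuous functions of polynomial growth on $\mathbb R^2$ whose distributional Fourier transform is supported in $\{|\xi|\le\sigma\}$.

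**Definition 2.** The approximation constant is
$$\kappa=\inf_{H\in\mathcal B_2}\ \sup_{x\in S}|\Phi(x)-H(x)| .$$
For M-I divergence, $S=\{\mu u^2\le Rv^2\}$ and $\Phi=u^2e^{\varpi\mu u^2/v^2}$ on $S$.

Call $H$ *even* if it is even in each variable. Averaging over sign changes shows that even $H$ suffice in the infimum. We use two classical facts.

- *Paley–Wiener–Schwartz* [14, Thm. 7.3.1]. A real function $H$ lies in $\mathcal B_\sigma$ exactly when it has an entire extension with $|H(z)|\le C(1+|z|)^Ne^{\sigma|\operatorname{Im}z|}$ for some $N$. If $\hat H$ is also smooth, such a bound holds for every negative $N$.
- *Bernstein* [15]. If $G$ is entire of exponential type at most 2 and $|G|\le1$ on $\mathbb R$, then $|G(z)|\le e^{2|\operatorname{Im}z|}$, and $|G''|\le4$ on $\mathbb R$.

### A. The Duality Property

Let $\mathcal T$ be the space of Schwartz functions in $\mathcal B_2$. Fix a Schwartz function $w\in\mathcal B_1$ with $0\le w\le w(0)=1$. For a finite signed measure $\nu$ on $S$ and $0<\eta<1$, let $\nu^{[\eta]}$ be the image of $w(\eta x)\nu(dx)$ under $x\mapsto(1-\eta/2)x$.

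The measure $\nu^{[\eta]}$ has absolute moments of all orders. For $H\in\mathcal B_2$, the function $H((1-\eta/2)x)\,w(\eta x)$ lies in $\mathcal T$. Hence
$$\nu\text{ annihilates }\mathcal T\quad\Longrightarrow\quad\nu^{[\eta]}\text{ annihilates }\mathcal B_2. \tag{1}$$

**Proposition 1.** The constant $\kappa$ is finite. For every $\epsilon>0$ there exist:

(a) an even $H\in\mathcal B_2$ with $\sup_S|\Phi-H|\le\kappa+\epsilon$, such that $\Phi-H$ is bounded on all of $\mathbb R^2$;

(b) a signed measure $\nu$ on $S$, with total variation $\|\nu\|\le1$ and moments of all orders, that annihilates $\mathcal B_2$ and satisfies $\int\Phi\,d\nu\ge\kappa-\epsilon$.

*Proof:* Take a radial Schwartz function $K\in\mathcal B_1$ with $\hat K=1$ near 0, and put
$$H_0=\Phi*K\in\mathcal B_1,\qquad E_0=\Phi-H_0. \tag{2}$$
The second-order Taylor remainder of $\Phi$ at $x\ne0$, with increment $y$, is at most $C|y|^3/|x|$. For $|y|\le|x|/2$ this follows from homogeneity of the third derivatives. For other $y$ the remainder is at most $C|y|^2$. Since $K$ has integral one and vanishing higher moments, $|E_0(x)|\le C/|x|$. So $E_0$ is continuous and vanishes at infinity.

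Let $\kappa_0$ be the distance from $E_0$ to $\mathcal T$ in $C_0(S)$. Symmetrized elements of $H_0+\mathcal T$ give (a) with $\kappa_0$ in place of $\kappa$. In particular $\kappa\le\kappa_0<\infty$.

By the Hahn–Banach and Riesz theorems, some $\nu_0$ on $S$ with $\|\nu_0\|\le1$ annihilates $\mathcal T$ and has $\int E_0\,d\nu_0=\kappa_0$. Since $H_0(x)w(\eta x)\in\mathcal T$,
$$\int\Phi\,d\nu_0^{[\eta]}=(1-\eta/2)^2\int E_0(x)w(\eta x)\,d\nu_0\to\kappa_0\qquad(\eta\to0).$$
By (1), the left side is at most $\sup_S|\Phi-H|$ for every $H\in\mathcal B_2$. Thus $\kappa_0=\kappa$, and both parts follow. ∎

### B. The Positivity Property

**Proposition 2.** $\kappa>0$.

*Proof:* Let $H\in\mathcal B_2$ be even, with $e_H=\sup_S|\Phi-H|<\infty$. For $t\in[t_0,t_1]$, the function
$$s\mapsto H(s\sqrt t,s\sqrt{1-t})-s^2\psi(t)$$
has type at most 2 and is bounded by $e_H$ on $\mathbb R$. Bernstein's inequality at $s=0$ gives
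$$|tH_{uu}(0)+(1-t)H_{vv}(0)-2\psi(t)|\le4e_H .$$
So $2\kappa$ is at least the uniform distance from $\psi$ to the affine functions on $[t_0,t_1]$. This distance is positive because $f$ is not affine. ∎

### C. The Inequality Property

**Proposition 3.** For M-I divergence and all $\varpi>0$, $R>1$, $\mu>0$,
$$\frac1{100}\cdot\frac{\varpi R^2e^{\varpi R}}{\mu}\le\kappa\le\frac{\varpi R^2e^{\varpi R}}{\mu}.$$

*Proof:* Put $\tau=\varpi R$ and $s=\mu u^2/(Rv^2)$. On $S\setminus\{0\}$ we have $s\in[0,1]$ and $\Phi=(R/\mu)v^2se^{\tau s}$.

*Upper bound.* Expand $se^{\tau s}=\sum_jc_jT_j(2s-1)$ in Chebyshev polynomials. Every power of $s$ has nonnegative coefficients in this basis, so $c_j\ge0$. The value and derivative at $s=1$, and the bound $se^{\tau s}\le se^\tau$, give
$$\sum c_j=e^\tau,\qquad\sum2j^2c_j=(1+\tau)e^\tau,\qquad c_0\le e^\tau/2 .$$
For $j\ge2$ the Bessel function $J_j$ satisfies [16, §13.41]
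$$\int_0^\infty \frac{J_j(t)^2}{t}\,dt=\frac1{2j},\qquad\int_0^\infty \frac{J_j(t)^2}{t^3}\,dt=\frac1{4j(j^2-1)}.$$
Let $\omega_j(v)=4j(j^2-1)\int_0^vJ_j(t)^2t^{-3}dt$. This function is even, entire of type at most 2, and bounded on $\mathbb R$. It vanishes to order $2j-2$ at 0, and $0\le v^2(1-\omega_j(v))\le2(j^2-1)$.

Therefore $v^2T_j(2s-1)\omega_j(v)$ lies in $\mathcal B_2$ and is within $2(j^2-1)$ of $v^2T_j(2s-1)$ on $S$. For $j=0,1$ the latter function is a polynomial. Integrating term by term against the measure of Proposition 1(b) gives
$$\kappa-\epsilon\le\frac R\mu\sum_{j\ge1}2(j^2-1)c_j\le\frac R\mu\tau e^\tau .$$

*Lower bound.* Take $H$ and $e_H$ as in the previous proof. Put $v_0^2=(1+\tau)/8$ and $u_0^2=Rv_0^2/\mu$. Then $G(y)=H(u_0,\sqrt{v_0^2+y^2})$ is even and entire of type at most 2.

On $\mathbb R$, $G$ is within $e_H$ of $u_0^2e^{\tau s}$, where $s=v_0^2/(v_0^2+y^2)$. The range of this last function has length
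$$d=u_0^2(e^\tau-1)\ge R\tau e^\tau/(8\mu).$$
Thus $|G''|\le4(d/2+e_H)$, and so $G(0)-G(1/2)\le d/4+e_H/2$.

At $y=1/2$ we have $s=(1+\tau)/(3+\tau)$, and
$$\frac{e^{\tau s}-1}{e^\tau-1}\le\min\{s,e^{-\tau(1-s)}\}\le\frac6{11}.$$
For the last step, use the first entry when $\tau\le7/5$ and the second otherwise. Hence $G(0)-G(1/2)\ge5d/11-2e_H$. The two estimates give $e_H\ge9d/110$, and $9/880>1/100$. ∎

### D. The Unfolding Property

Define $\alpha$ and $\beta$, linear in $(u^2,v^2)$, by
$$(u^2,v^2)=\alpha\,(t_1,1-t_1)+\beta\,(t_0,1-t_0). \tag{3}$$
Then $\alpha+\beta=|x|^2$, and $S$ corresponds to the whole quadrant $\alpha,\beta\ge0$. The map $x\mapsto(\sqrt\alpha,\sqrt\beta)$ is nonlinear, but it loses none of the spectral gap.

**Proposition 4.** Let $\nu$ be a signed measure on $S$ that has moments of all orders and annihilates $\mathcal B_2$. Then
$$\int\cos(\xi_1\sqrt\alpha)\cos(\xi_2\sqrt\beta)\,d\nu=0\qquad\text{for }|\xi|\le2 .$$

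*Proof:* Write $(\sqrt\alpha,\sqrt\beta)=|x|(\cos\theta,\sin\theta)$ and $\xi=\sigma(\cos\omega,\sin\omega)$, with $\sigma\le2$. By the Jacobi–Anger expansion, the integrand equals
$$J_0(\sigma|x|)+2\sum_{j\ge1}(-1)^jJ_{2j}(\sigma|x|)\cos(2j\theta)\cos(2j\omega).$$
The function $|x|^{2j}\cos2j\theta=\operatorname{Re}(\sqrt\alpha+\mathrm i\sqrt\beta)^{2j}$ is a polynomial in $\alpha,\beta$, and hence in $x$.

By Poisson's integral formula, $|x|^{-2j}J_{2j}(\sigma|x|)$ is a multiple of an average of the functions $\cos(\sigma s|x|)$, $|s|\le1$. It lies in $\mathcal B_2$ because $|\operatorname{Im}\sqrt{z_1^2+z_2^2}|\le|\operatorname{Im}z|$.

So each $J_{2j}(\sigma|x|)\cos2j\theta$ agrees on $S$ with an element of $\mathcal B_2$, and has $\nu$-integral zero. By Fubini's theorem, the integral in the statement is a continuous function of $\omega$ whose Fourier coefficients all vanish. ∎

**Remark 1.** Under the ratio constraint, some pairs of counts of size $\log k$ have polynomially small probability under every prior. Dividing by these probabilities in a Hellinger bound would lose the constant. Proposition 4 lets us work in an experiment that has no such constraint.

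## III. Estimation of M-I Divergence

### A. The Band-Limited Estimator for One Symbol

Write $\operatorname{poi}(j;a)=e^{-a}a^j/j!$.

**Definition 3.** For an even $H\in\mathcal B_2$ and $\ell\ge1/3$, define an entire function $h$ and numbers $g(j_1,j_2)$ by
$$h(u^2,v^2)=\frac{H(\sqrt\ell\,x)}{\ell},\qquad e^{a+b}h(a,b)=\sum_{j_1,j_2\ge0}g(j_1,j_2)\frac{a^{j_1}b^{j_2}}{j_1!\,j_2!}.$$

The series converges absolutely. Thus $\mathbb Eg(A,B)=h(a,b)$ for independent Poisson variables $A,B$ with means $a,b$. We bound $g$ by a Cauchy integral, as in analytic depoissonization [13].

**Lemma 1.** Fix an even $H\in\mathcal B_2$ with $\Phi-H$ bounded on $\mathbb R^2$, and fix $\epsilon>0$. For all $\ell\ge1/3$ and all $j_1,j_2$,
$$|g(j_1,j_2)-\phi(j_1,j_2)|\le Ce^{(1+\epsilon)\ell/2}.$$
The same holds with $\phi$ and $\Phi$ replaced by zero.

*Proof:* For $x_0=(u_0,v_0)$, let $\Lambda_{x_0}(x)=\phi_a(u_0^2,v_0^2)u^2+\phi_b(u_0^2,v_0^2)v^2$, with $\Lambda_0=0$. By Euler's identity, $\Phi-\Lambda_{x_0}$ vanishes at $x_0$. Its gradient vanishes there too. Since $\phi_a,\phi_b$ are bounded,
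$$|\Phi(x)-\Lambda_{x_0}(x)|\le C|x-x_0|^2. \tag{4}$$
Take $x_0=(\sqrt{j_1},\sqrt{j_2})$ and $G(x)=H(\sqrt\ell x)/\ell-\Lambda_{x_0}(x)$. Then $G\in\mathcal B_{2\sqrt\ell}$, and $|G(x)|\le C(1+|x-x_0|^2)$ on $\mathbb R^2$.

Fix a small $\eta>0$. Take a Schwartz function $K\in\mathcal B_{2(1+\eta)}$ with $\hat K=1$ near $\{|\xi|\le2\}$. Then
$$G(x+\mathrm iy)=\int G(x-x')\,\ell K(\sqrt\ell(x'+\mathrm iy))\,dx' .$$
The Paley–Wiener bound for $K$ gives
$$|G(x+\mathrm iy)|\le C(1+|x-x_0|^2)e^{2(1+\eta)\sqrt\ell|y|}. \tag{5}$$

If $h$ is linear, then $g=h$. Hence $g(j_1,j_2)-\phi(j_1,j_2)$ is the $(j_1,j_2)$ coefficient obtained when $h(a,b)$ is replaced by $G(\sqrt a,\sqrt b)$. Apply Cauchy's formula on the circles $a=j_1e^{\mathrm i\theta_1}$, $b=j_2e^{\mathrm i\theta_2}$, with $|\theta_m|\le\pi$. It remains valid when a radius is zero.

Write $\sqrt{j_m}e^{\mathrm i\theta_m/2}=x_m+\mathrm iy_m$. Then $|x-x_0|\le|y|$ and $|e^{a+b}|=e^{j_1+j_2-2|y|^2}$. Using $j!e^j/(2\pi j^j)\le\sqrt{j+1}$ and (5),
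$$|g-\phi|\le C\sqrt{(j_1+1)(j_2+1)}\iint(1+|y|^2)e^{2(1+\eta)\sqrt\ell|y|-2|y|^2}d\theta_1d\theta_2 .$$
Completing the square bounds the integrand by
$$C\exp\Big(\frac{(1+\eta)^2\ell}{2(1-\eta)}\Big)e^{-\eta|y|^2}.$$
Since $y_m^2\ge j_m\theta_m^2/\pi^2$, the integral of $e^{-\eta|y|^2}$ is at most $C/\sqrt{(j_1+1)(j_2+1)}$. Choose $\eta$ with $(1+\eta)^2/(1-\eta)\le1+\epsilon$. ∎

### B. Ensemble Estimator for M-I Divergence

**Algorithm 1** (input: the samples, $k$, $r$, $R$, $\mu$, and a fixed $\epsilon\in(0,1/2)$).

1. Put $n=(1-\epsilon)\Gamma$ and $\ell=(1-\epsilon)\log k$. Fix $H$ from Proposition 1(a), and take $g$ from Definition 3.
2. For $0\le n_1\le\Gamma$ and $0\le n_2\le M$, let $A_i$ and $B_i$ count symbol $i$ in $X_1,\dots,X_{n_1}$ and in $Y_1,\dots,Y_{n_2}$. Put $\hat F_{n_1,n_2}=n^{-1}\sum_{i=1}^kg(A_i,B_i)$.
3. Form $\hat F=\sum_{n_1\le\Gamma,\,n_2\le M}\operatorname{poi}(n_1;n)\operatorname{poi}(n_2;\mu n)\hat F_{n_1,n_2}$.
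4. Project $\hat F$ onto $I$ and apply $\Psi$ to obtain $\hat D$.

**Theorem 1.** If $\delta\to0$, then uniformly over $(P,Q)\in\mathcal M_k$,
$$\mathbb E(\hat D-D)^2\le\Psi'(F)^2\left[\frac{(\kappa+\epsilon)^2\delta^2}{(1-\epsilon)^4}+\frac V{(1-\epsilon)\Gamma}\right]+o(\rho^2).$$

**Remark 2.** The weights in [1] cancel bias terms. Here $H$ controls the bias. The weights remove the extra variance of a Poisson sample size, which would otherwise change the constant.

### C. The Exact Minimax Error

**Theorem 2.** If $\delta\to0$, that is, if $k=o(\Gamma\log\Gamma)$, then
$$\mathrm{MSE}^*=(1+o(1))\sup_{(P,Q)\in\mathcal M_k}\Psi'(F)^2\left[\Big(\frac{\kappa k}{\Gamma\log k}\Big)^2+\frac V\Gamma\right].$$

For larger alphabets, the poorly observed symbols can carry a positive share of the mass. The answer is then a modulus of continuity, in the spirit of [17].

**Definition 4.** Let $c\in(0,\infty)$. A triple $(\lambda_+,\lambda_-,F_0)$ is *admissible for $c$* if:

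- $\lambda_\pm$ are probability measures on $S$ with finite second moments;
- their Fourier transforms agree on $\{|\xi|\le2\}$, so that their second moments agree;
- $(1-c\int u^2d\lambda_+,\ \mu-c\int v^2d\lambda_+,\ F_0)\in\mathcal K$.

Put $F_\pm=F_0+c\int\Phi\,d\lambda_\pm\in I$. Let $\Omega(c)$ be the supremum of $\Psi(F_+)-\Psi(F_-)$ over admissible triples. Let $\Omega(\infty)$ be the length of $\Psi(I)$.

**Theorem 3.** If $\delta\to c\in(0,\infty]$, then $\mathrm{MSE}^*\to\Omega(c)^2/4>0$.

Every sequence $\delta$ has a subsequence converging in $[0,\infty]$, so Theorems 2 and 3 cover all growth rates of $k$. Theorems 1–3 are proved in Appendices A–C.

## IV. Application to Big Data Analysis

**Corollary 1.** For M-I divergence the following hold.

(i) $\mathrm{MSE}^*=O(\Gamma^{-1})$ if and only if $k=O(\sqrt\Gamma\log\Gamma)$.

(ii) $\mathrm{MSE}^*\to0$ if and only if $k=o(\Gamma\log\Gamma)$.

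(iii) If $\sqrt\Gamma\log\Gamma\ll k\ll\Gamma\log\Gamma$, then
$$\sqrt{\mathrm{MSE}^*}\sim\frac{e^{-\varpi}\kappa\,k}{\Gamma\log k}\sim C_*\,\varpi R^2e^{\varpi(R-1)}\frac{k}{M\log k},$$
where $C_*=C_*(\varpi,R,\mu)\in[1/100,1]$.

(iv) If $k\gg\Gamma\log\Gamma$, then $\mathrm{MSE}^*\to\varpi^2(R-1)^2/4$, the error of the best constant guess.

*Proof:* Jensen's inequality and $Z\le R$ give $I=[e^\varpi,e^{\varpi R}]$. The endpoints are attained when $P=Q$ and when $Z\in\{0,R\}$. Apply Theorems 2 and 3 and Proposition 3. ∎

Part (i) shows exactly how large the alphabet may be for the rate in [1] to hold uniformly. Part (iii) gives the cost of amplifying distances. The range $[0,\varpi(R-1)]$ of the divergence grows linearly in $\varpi$, while the leading error constant grows exponentially.

## V. Conclusion

We have determined the minimax MSE of M-I divergence, and of all smooth $f$-divergences, with its leading constant and for every alphabet size. The parameters $\varpi,r,R,\mu$ are fixed and known, so the growing ratio bounds allowed in [7], [8] are not covered. The quantities $\kappa$ and $\Omega$ are defined by extremal problems, and we do not have closed forms for them.

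## Appendix A: Proof of Theorem 1

Put $(a_i,b_i)=(np_i,\mu nq_i)$.

**Lemma 2.** Suppose $\delta=O(1)$. Run steps 1–3 of Algorithm 1 with any fixed $H$ allowed in Lemma 1, and let $\theta_H=n^{-1}\sum_ih(a_i,b_i)$. Then $\hat F=\theta_H+L+W$, where, uniformly over $\mathcal M_k$,
$$\mathbb EL=0,\qquad\mathbb EL^2\le V/n,\qquad\mathbb EL^4=O(\Gamma^{-2}),\qquad\mathbb EW^2=o(\rho^2).$$
In the case $\phi=0$ of Lemma 1, $L=0$.

*Proof:* Extend both samples to infinite sequences. Let $N_1,N_2$ be Poisson with means $n,\mu n$, independent of each other and of the samples.

By Lemma 1, $|\hat F_{n_1,n_2}|\le C(n_1+n_2+k^{3/2})$. The events $N_1>\Gamma$ and $N_2>M$ have exponentially small probability, and $k=O(\Gamma^2)$. So $\hat F$ differs from $\mathbb E[\hat F_{N_1,N_2}\mid X,Y]$ by an exponentially small amount, which we absorb into $W$.

At sample sizes $N_1,N_2$, the counts $A_i,B_i$ are independent Poisson variables with means $a_i,b_i$. Write
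$$g(A_i,B_i)=\phi_a(a_i,b_i)A_i+\phi_b(a_i,b_i)B_i+W_i ,$$
omitting the linear terms if $q_i=0$. By Euler's identity, $n^{-1}\sum_i\mathbb EW_i=\theta_H-F$.

A Poisson variable $A$ with mean $a$ satisfies $\mathbb E(\sqrt A-\sqrt a)^4\le4$. Indeed, this moment is at most $\mathbb E(A-a)^2=a$, and at most $\mathbb E(A-a)^4/a^2=3+1/a$. Hence (4) and Lemma 1 give $\mathbb EW_i^2\le Ck^{1-\epsilon^2}$. Therefore
$$\operatorname{Var}\Big(n^{-1}\sum_iW_i\Big)\le Ck^{2-\epsilon^2}\Gamma^{-2}.$$
This is $o(\delta^2)$ if $k\ge\Gamma^{1/4}$, and $o(1/\Gamma)$ otherwise. Taking the conditional expectation given $X,Y$ does not increase the variance.

The linear terms, summed and divided by $n$, equal
$$\frac1n\sum_{j\le N_1}f'(Z(X_j))+\frac1{\mu n}\sum_{j\le N_2}[f(Z)-Zf'(Z)](Y_j).$$
Given $X,Y$, the conditional expectation attaches weights $\mathbb P(N_1\ge j)/n$ and $\mathbb P(N_2\ge j)/(\mu n)$ to the summands. Each family of weights sums to one, and they are bounded by $1/n$ and $1/(\mu n)$ respectively.

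The result is $F+L$, where $L$ is a centered weighted sum of bounded independent variables. Its variance is at most $V/n$, and its fourth moment is $O(n^{-2})$. ∎

For the $H$ of Algorithm 1,
$$|\theta_H-F|\le\frac{k(\kappa+\epsilon)}{n\ell}=\frac{(\kappa+\epsilon)\delta}{(1-\epsilon)^2}.$$
The map in step 4 is Lipschitz. Moving its argument from $F$ to $F+y$ changes its value by at most $\Psi'(F)|y|+Cy^2$. With $\|\cdot\|_p$ the $L^p$ norm,
$$\|\hat D-D\|_2\le\Psi'(F)\|\theta_H-F+L\|_2+C\|\theta_H-F+L\|_4^2+C\|W\|_2 .$$
The last two terms are $O(\rho^2)+o(\rho)=o(\rho)$. Squaring proves the theorem. ∎

## Appendix B: Proof of Theorem 2

**Lemma 3.** Fix $\epsilon>0$. Fix probability measures $\lambda_\pm$ on $S$, with moments of all orders, whose difference annihilates $\mathcal B_2$. Let $k\to\infty$ and $\ell=(1+\epsilon)\log k$. There are probability measures $\Pi_\pm$ on $\mathcal C$ with the following properties.

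(i) $\mathbb E_+(a,b)=\mathbb E_-(a,b)$, $\ \mathbb E_\pm(a+b)^2=O(\ell^{-2})$, and
$$\ell\,\mathbb E_\pm(a,b,\phi)\to\int(u^2,v^2,\Phi)\,d\lambda_\pm .$$

(ii) Let $m_\pm$ be the law of two conditionally independent Poisson counts with means $(a,b)\sim\Pi_\pm$. Then $\mathrm{TV}(m_+^{\otimes k},m_-^{\otimes k})\to0$.

*Proof:* Let $N=\lceil k^{\epsilon/8}\rceil$. With probability $1-N^{-3}$, draw $x\sim\lambda_\pm$ and put $(\alpha',\beta')=(\alpha,\beta)/\ell$, using (3). Otherwise draw $\alpha',\beta'$ as independent exponential variables with mean $N$. Let $\Pi_\pm$ be the law of
$$(a,b)=\alpha'(t_1,1-t_1)+\beta'(t_0,1-t_0).$$
Polynomials belong to $\mathcal B_2$. The exponential component contributes $O(N^{-2})$ to first moments and $O(N^{-1})$ to second moments. This gives (i).

Let $\tilde m_\pm$ be the law of two conditionally independent Poisson counts with means $\alpha',\beta'$. Label each item of the first count "$P$" with probability $t_1$, and each item of the second with probability $t_0$. Label the remaining items "$Q$". This thinning turns $\tilde m_\pm$ into $m_\pm$, so it suffices to compare $\tilde m_+$ with $\tilde m_-$.

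The entire function $\varphi_j(s)=\operatorname{poi}(j;s^2)$ satisfies
$$|\varphi_j(s+\mathrm iy)|=e^{2y^2}\operatorname{poi}(j;s^2+y^2),$$
and
$$\int_{\mathbb R}\operatorname{poi}(j;s^2+y^2)\,ds\le2+\int_1^\infty2s\operatorname{poi}(j;s^2+y^2)\,ds\le3 .$$
Shifting the Fourier integral to $\operatorname{Im}s=-\xi/4$ gives $|\hat\varphi_j(\xi)|\le3e^{-\xi^2/8}$.

Now expand $\varphi_{j_1}(\sqrt{\alpha/\ell})\,\varphi_{j_2}(\sqrt{\beta/\ell})$ by cosine inversion, and integrate against $\lambda_+-\lambda_-$. By Proposition 4, the frequencies $|\xi|\le2\sqrt\ell$ contribute nothing. Thus
$$|\tilde m_+(j_1,j_2)-\tilde m_-(j_1,j_2)|\le\frac{18}{4\pi^2}\int_{|\xi|\ge2\sqrt\ell}e^{-|\xi|^2/8}d\xi\le12e^{-\ell/2}.$$

The exponential component produces geometric counts. So for $j_1,j_2\le N$,
$$\tilde m_\pm(j_1,j_2)\ge N^{-3}(e(N+1))^{-2}.$$
Outside this square, the sum of $|\tilde m_+-\tilde m_-|$ is at most
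$$\int\mathbb P\big(\mathrm{Poisson}(|x|^2/\ell)>N\big)\,d(\lambda_++\lambda_-)\le C_pN^{-p}$$
for every $p$, by Markov's inequality. Taking $p>8/\epsilon$, we obtain
$$\sum\big(\sqrt{\tilde m_+}-\sqrt{\tilde m_-}\big)^2\le CN^7e^{-\ell}+C_pN^{-p}=o(1/k).$$
Squared Hellinger distance is subadditive over products, which proves (ii). ∎

*Step 1: reduction to one pair.* Since $f'$ is not constant, some pair in $\mathcal M_2$ has $V>0$. With Proposition 2, this shows that the supremum in Theorem 2 has exact order $\rho^2$. The upper bound therefore follows from Theorem 1 on letting $\epsilon\to0$.

For the lower bound, pass to a subsequence on which $\delta/\rho$ converges and $k$ is either constant or tends to infinity. The supremum divided by $\rho^2$ is then asymptotically approached by fixed pairs $(P^0,Q^0)$ on $s\le k$ symbols. Delete null symbols, and mix a little of $Q^0$ into $P^0$. We may then assume $r<p_i^0/q_i^0<R$ for all $i\le s$.

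Let $F^0,V^0$ be the values of $F,V$ at this pair. It suffices to prove
$$\mathrm{MSE}^*\ge\Psi'(F^0)^2(\kappa^2\delta^2+V^0/\Gamma)-o(\rho^2). \tag{6}$$
We give the argument for $k\to\infty$. For constant $k$ we have $\delta^2=o(1/\Gamma)$, and the same argument applies with all symbols $i>s$ given mass zero.

*Step 2: rare symbols.* Fix $0<\epsilon<\kappa$. From now on let $n=(1+\epsilon)\Gamma$ and $\ell=(1+\epsilon)\log k$.

Take $\nu$ from Proposition 1(b). Its positive and negative parts $\nu^\pm$ have equal mass. Complete $2\nu^\pm$ to probability measures $\lambda_\pm$ by an atom at the origin, and apply Lemma 3.

Draw a uniform sign $\varsigma$. Then draw $(a_i,b_i)$ i.i.d. from $\Pi_\varsigma$ for $s<i\le k$, and put $p_i=a_i/n$, $q_i=b_i/(\mu n)$. Let
$$(m_P,m_Q,U)=\sum_{i>s}\big(p_i,\ q_i,\ \phi(a_i,b_i)/n\big).$$
Given $\varsigma$, the mean of this vector has the form $(\bar m_P,\bar m_Q,\bar U+\varsigma\Delta)$. The four deterministic numbers here are $O(\delta)$, and
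$$\Delta\ge(1-o(1))\frac{(\kappa-\epsilon)\delta}{(1+\epsilon)^2}.$$
The conditional variances are
$$O\big(k/(n\ell)^2\big)=O\big(\delta/(\Gamma\log k)\big)=o(1/\Gamma).$$
By Chebyshev's inequality, there are $\gamma=o(\Gamma^{-1/2})$ and an event $\mathcal E$ of probability $1-o(1)$ on which the vector is within $\gamma$ of its conditional mean.

*Step 3: frequent symbols.* At the pair $(P^0,Q^0)$, let $\xi_i$ be $f'(Z(i))$ centered under $P^0$. Let $\zeta_i$ be $f(Z(i))-Z(i)f'(Z(i))$ centered under $Q^0$.

Fix $z_0>0$. Independently draw $z\in[-z_0,z_0]$ with density $z_0^{-1}\cos^2(\pi z/(2z_0))$. For $i\le s$, set
$$p_i=(1-m_P)\,p_i^0\Big(1+\frac{z\xi_i}{\sqrt n}\Big),\qquad q_i=(1-m_Q)\,q_i^0\Big(1+\frac{z\zeta_i}{\mu\sqrt n}\Big). \tag{7}$$
Outside $\mathcal E$, use $\bar m_P,\bar m_Q$ in (7) instead.

On $\mathcal E$, the pair $(P,Q)$ lies in $\mathcal M_k$ for large $\Gamma$. Taylor expansion gives, uniformly on $\mathcal E$,
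$$F=F_*+\varsigma\Delta+V^0z/\sqrt n+o(\Gamma^{-1/2}),$$
where
$$F_*=\bar U+\sum_{i\le s}\phi\big((1-\bar m_P)p_i^0,\ \mu(1-\bar m_Q)q_i^0\big)\to F^0 .$$
Thus $D=\Theta+o(\rho)$ on $\mathcal E$, with
$$\Theta=\Psi(F_*)+\Psi'(F^0)\big(\varsigma\Delta+V^0z/\sqrt n\big).$$

*Step 4: removing the information about the sign.* Given the parameters, generate independent Poisson counts with means $np_i$ and $\mu nq_i$. With probability $1-o(1)$, the event $\mathcal E$ occurs and the two totals are at least $\Gamma$ and $M$. A random ordering then supplies i.i.d. samples of the required sizes.

Apply an arbitrary estimator $\hat D$ to these samples, and output $\Psi(F_*)$ if they are unavailable. Project the output onto the interval $[\Psi(F_*)-C\rho,\Psi(F_*)+C\rho]$, where $C$ is chosen so that the interval contains $D$ on $\mathcal E$. The result $\tilde D$ satisfies
$$\sup_{\mathcal M_k}\mathbb E(\hat D-D)^2\ge\mathbb E(\tilde D-\Theta)^2-o(\rho^2).$$
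The loss on the right is $O(\rho^2)$. So a change of $o(1)$ in total variation to the joint law of $\varsigma$, $z$ and the counts costs only $o(\rho^2)$. We make two such changes.

First, use $\bar m_P,\bar m_Q$ in (7) throughout. The squared Hellinger distance between Poisson laws with means $a,a'$ is at most $(\sqrt a-\sqrt{a'})^2$. Summed over the affected counts, this is $O(n\gamma^2)=o(1)$.

Second, give the rare counts the law $m_+^{\otimes(k-s)}$ under both signs. This is allowed by Lemma 3(ii).

Now $\varsigma$ is independent of $(z,\tilde D)$. Therefore
$$\mathbb E(\tilde D-\Theta)^2=\Psi'(F^0)^2\Delta^2+\mathbb E\big(\tilde D-\Psi(F_*)-\Psi'(F^0)V^0z/\sqrt n\big)^2 .$$

*Step 5: the variance term.* By (7), the Fisher information about $z$ in the counts is $V^0+o(1)$, uniformly in $z$. The prior density vanishes at its endpoints and has Fisher information $\pi^2/z_0^2$.

The van Trees inequality [18] bounds the Bayes MSE for $z$ below by the reciprocal of the sum of the mean information and the prior information. Hence
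$$\mathrm{MSE}^*\ge\Psi'(F^0)^2\left[\Delta^2+\frac{(V^0)^2}{n\,(V^0+\pi^2/z_0^2+o(1))}\right]-o(\rho^2).$$
Divide by $\rho^2$ and let $\Gamma\to\infty$. Then let $z_0\to\infty$ and $\epsilon\to0$. This proves (6). ∎

## Appendix C: Proof of Theorem 3

Assume first that $c<\infty$. Take the measures $\lambda_\pm$ from Step 2 of Appendix B, and mix both with the same atom at the origin, of weight close to one. They form an admissible triple for some $F_0$, because $(1,\mu)$ is interior to $\mathcal C$. Hence $\Omega(c)>0$.

*Lower bound.* Fix an admissible triple. Write its vector in $\mathcal K$ as $\sum_{i<s}(u_i^2,v_i^2,\Phi(x_i))$ with $x_i\in S$. Fix $\epsilon>0$, and put $\vartheta=(1+\epsilon)^{-2}$.

The difference $\lambda_+-\lambda_-$ annihilates $\mathcal T$. By (1), the measures $\lambda_\pm^{[\eta]}$, completed by an atom at the origin, satisfy the hypotheses of Lemma 3. As $\eta\to0$, their integrals of $(u^2,v^2,\Phi)$ tend to those of $\lambda_\pm$.

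Generate the symbols $i>s$ from these measures as in Step 2 of Appendix B. The concentration bound there needs only $\delta=O(1)$ and $k\to\infty$. Put $(p_i,\mu q_i)=\vartheta(u_i^2,v_i^2)$ for $i<s$, and give symbol $s$ the remaining masses.

Since $k/(n\ell)\to\vartheta c$, on $\mathcal E$ we have
$$(p_s,q_s)\to(1-\vartheta)(1,1)+o_\eta(1),\qquad F\to\vartheta F_\varsigma+(1-\vartheta)f(1)+o_\eta(1).$$
Here $o_\eta(1)$ denotes terms that vanish as $\eta\to0$. For small $\eta$ and large $\Gamma$, the pair therefore lies in $\mathcal M_k$.

Moreover, $(p_s,q_s)$ is within $\gamma$ of a deterministic value. As in Step 4 of Appendix B, the counts can be made independent of $\varsigma$ at a cost of $o(1)$ in total variation. Project the estimator onto $\Psi(I)$, so that the loss is bounded. Letting $\Gamma\to\infty$, then $\eta\to0$, then $\epsilon\to0$ gives
$$\liminf\mathrm{MSE}^*\ge(\Psi(F_+)-\Psi(F_-))^2/4 .$$

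*Upper bound.* Use $n$ and $\ell$ from Algorithm 1, and put $c'=c/(1-\epsilon)^2$. Let $H_0$ be as in (2). Let $H_1,H_2,\dots$ be dense, in the uniform norm, among the even members of $\mathcal T$.

Lemma 2 gives uniformly consistent estimates $\hat\theta_j$ of $\theta_j=\theta_{H_j}(P,Q)$. Put
$$d(\theta,\theta')=\sum_{j\ge0}2^{-j}\min\{1,|\theta_j-\theta_j'|\}.$$
There is $\gamma\to0$ such that $d(\hat\theta,\theta)\le\gamma$ with probability $1-o(1)$, uniformly over $\mathcal M_k$.

Consider all pairs in $\mathcal M_k$ that satisfy this inequality. Output the midpoint of the infimum and supremum of $D$ over them, or any point of $\Psi(I)$ if there are none. We claim that any two sequences of pairs with $d(\theta^+,\theta^-)\to0$ satisfy
$$\limsup\,(D^+-D^-)\le\Omega(c'). \tag{8}$$
This gives $\limsup\mathrm{MSE}^*\le\Omega(c')^2/4$.

To prove (8), let $\lambda_\pm^\Gamma$ be the empirical measures of the $k$ points $\sqrt\ell(\sqrt{a_i},\sqrt{b_i})$ for the two pairs, symmetrized over sign changes. Then
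$$\frac k{n\ell}\int(u^2,v^2,\Phi)\,d\lambda_\pm^\Gamma=(1,\mu,F_\pm^\Gamma),\qquad\theta_j^\pm=\frac k{n\ell}\int H_j\,d\lambda_\pm^\Gamma,$$
and $k/(n\ell)\to c'$. The second moments are bounded, so along a subsequence $\lambda^\Gamma_\pm\to\lambda_\pm$ weakly and $F_\pm^\Gamma\to F_\pm$.

Insert continuous compactly supported cutoffs that increase to one. Since $\mathcal K$ is a closed convex cone, we obtain
$$(1,\mu,F_\pm)-c'\int(u^2,v^2,\Phi)\,d\lambda_\pm\in\mathcal K .$$
By density and symmetry, $\lambda_+-\lambda_-$ annihilates $\mathcal T$. So the two Fourier transforms agree on $\{|\xi|\le2\}$. The difference also annihilates $H_0$, by dominated convergence applied to $H_0(x)w(\eta x)$.

Since $\theta_0^+-\theta_0^-\to0$ and $E_0\in C_0(\mathbb R^2)$,
$$F_+-F_-=c'\int E_0\,d(\lambda_+-\lambda_-)=c'\int\Phi\,d(\lambda_+-\lambda_-).$$
Thus $F_0=F_\pm-c'\int\Phi\,d\lambda_\pm$ is the same for both signs. The triple is admissible for $c'$, which proves (8).

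Finally, let $\vartheta=c/c'$. If $(\lambda_+,\lambda_-,F_0)$ is admissible for $c'$, then $(\lambda_+,\lambda_-,\vartheta F_0+(1-\vartheta)f(1))$ is admissible for $c$. This replaces $F_\pm$ by $\vartheta F_\pm+(1-\vartheta)f(1)$. Hence $\Omega(c')\le\Omega(c)+C\epsilon$, and we let $\epsilon\to0$.

*The case $c=\infty$.* A constant estimator gives the upper bound. Since $\mathrm{MSE}^*$ is nondecreasing in $k$, it remains to show that $\sup_{c<\infty}\Omega(c)=\Omega(\infty)$.

We need an even Schwartz function $\chi$ on $\mathbb R$ with $\chi(0)=0$, with $\hat\chi=1$ on $[-2,2]$, and with negative part $\chi^-$ of arbitrarily small integral. Fix real even Schwartz functions $K_1,K_2$ such that $\hat K_1=1$ and $\hat K_2=0$ on $[-2,2]$, and $K_2(0)=1$. Let $\chi_0$ be an even smooth probability density with $\chi_0(0)=0$, supported close to 0. Put $\chi_1=K_1-K_1*\chi_0$ and
$$\chi=\chi_0+\chi_1-\chi_1(0)K_2 .$$
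This function has the required properties, because $\chi_1\to0$ uniformly and in $L^1$ as the support of $\chi_0$ shrinks.

Choose finite sign-symmetric measures $\varrho_\pm$ on $S\cap\{|x|=1\}$ with
$$\int(u^2,v^2)\,d\varrho_\pm=(1,\mu),\qquad\int\Phi\,d\varrho_+=\max I,\qquad\int\Phi\,d\varrho_-=\min I .$$
Let $\tilde\lambda_\pm$ be the image under $(t,x)\mapsto tx$ of
$$\frac{\chi^+(t)\,dt\,\varrho_\pm(dx)+\chi^-(t)\,dt\,\varrho_\mp(dx)}{t^2\,\|\chi\|_1}.$$
Both measures have the same finite mass $c_1$, and $\int(u^2,v^2)\,d\tilde\lambda_\pm=(1,\mu)$.

For $|y|\le2$, the function $\int t^{-2}\chi(t)\cos(ty)\,dt$ is even and has second derivative $-1$. It therefore equals a constant minus $y^2/2$. Take $y=\xi\cdot x$. Since $\varrho_\pm$ have equal masses and equal second moments, the Fourier transforms of $\tilde\lambda_\pm$ agree on $\{|\xi|\le2\}$.

So $(\tilde\lambda_+/c_1,\tilde\lambda_-/c_1,0)$ is admissible for $c_1$. As $\int\chi^-\to0$, its values $F_\pm$ approach the endpoints of $I$. ∎
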